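# Dimension-free Action-effect Transfer under Sensor-shift: A Sharp Criterion for Gaussian and Discrete Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demonstrator acts on a noisy reading of a hidden state, and a spectator records that state through another sensor with independent noise. The state then confounds action and outcome. The usual correction inverts the spectator's sensor, at a cost that grows exponentially with the dimension of the state.

We determine when this cost can be avoided. We consider known coordinatewise sensors that are linear-Gaussian, or discrete with full support for the demonstrator. We assume overlap and a finite class containing the demonstrator's policy. The state distribution and the outcome mechanism are arbitrary. Average action-effects can be learned from a number of demonstrations independent of the dimension *if and only if* the spectator's Fisher information exceeds the demonstrator's by a uniform factor and, in the discrete case, a rank condition holds. Error $\varepsilon$ is then reached with $\exp(O(\log^2(1/\varepsilon)))$ demonstrations, times the logarithm of the class size. The square is necessary whenever the demonstrator's sensor is informative and the spectator's has full support.

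## 1 Introduction

**Motivation.** Etesami and Geiger (2020) introduced a causal model of learning from demonstrations in which the demonstrator, the spectator and the target agent have different sensors. Their first task is to infer the effect of an action from the spectator's records. They solve it for linear mechanisms with an invertible sensor, describe the solution set for discrete variables, and give a biased proxy otherwise. This leaves a basic question open: *how good must the recording be for action-effects to be learnable when the state is high-dimensional and the mechanisms are nonlinear?*

**Example 1 (Many binary features).** A traffic scene consists of $d$ binary features with arbitrary dependence. A driver misreads each feature with probability $p_D\in(0,\frac12)$. A drone independently misreads each with probability $p_S\in(0,\frac12)$. Adjusting for the drone's reading leaves a bias in general, even if $p_S<p_D$. Inverting the drone's sensor removes the bias, but the matrix has condition number $(1-2p_S)^{-d}$.

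Suppose the driver's policy is known and overlap holds. Our results give the worst-case number of demonstrations needed to learn an average action-effect to a small fixed accuracy:

| Sensors | Number of demonstrations |
|---|---|
| $p_S<p_D$ | bounded in $d$ |
| $p_S=p_D$ | unbounded in $d$ |
| $p_S>p_D$ | at least exponential in $d$ |

**Main task, approach and contributions:** The inverse propensity of an action is the expected number of independent looks that the demonstrator needs before choosing it. A single recorded reading cannot simulate that many looks. We show that it can nevertheless estimate the probability of any sequence of decisions made on them. The idea is to arrange the looks in a strongly correlated Markov chain and to continue analytically to correlation zero.

Our contributions, for the sensors of Assumption 1, are:

- We characterize the sensor pairs for which average action-effects are learnable independently of the dimension (Theorem 1).
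- For these pairs, we show that one reading estimates a product of $m$ decision probabilities with bias $O(\eta)$ and weights of size $\eta^{-O(m)}$, in every dimension (Proposition 4).
- We derive an estimator of action-effects and a method for choosing the target's policy. They apply to finite classes, a common state distribution, and target sensors that can be simulated from the demonstrator's (Section 6).
- We prove the converses, and a lower bound that matches the rate $\exp(O(\log^2(1/\varepsilon)))$ for nondegenerate sensors (Section 7).

All proofs are in the supplement that follows the references.

## 2 Related work

*Mismeasured confounders.* Kuroki and Pearl (2014) restore causal effects by inverting the error matrix. McCaffrey, Lockwood and Setodji (2013) use weights whose conditional mean given the state is the inverse propensity. Our weights are approximate solutions of their equation, and the point is that their size does not depend on the dimension. Miao, Geng and Tchetgen Tchetgen (2018) and Vollmer, Pfister and Weichwald (2026) obtain identification from rank or completeness conditions. Example 1 shows that an invertible sensor does not control the sample size. High-dimensional guarantees exist under low-rank structure (Kallus, Mao and Udell 2018; Agarwal and Singh 2021), which we do not assume. General nonparametric regression with Gaussian covariate errors has logarithmic rates already in one dimension (Fan and Truong 1993).

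*Noisy decision makers.* Closest in spirit is Eckles et al. (2020), who use the noise in a scalar running variable as a source of randomization. There the analyst observes the very reading that determined the treatment, whereas here it is hidden. Zhang, Kumor and Bareinboim (2020) and Bo and Ghassami (2026) give identification results for imitation under mismatched or noisy inputs. We know of no earlier dimension-free guarantee for action-effects with arbitrary states and outcomes in our model.

*Techniques.* Adding noise and extrapolating is the idea of SIMEX (Cook and Stefanski 1994). We extrapolate in the serial correlation of a chain of looks. Analytic continuation gives dimension-free bounds in population recovery (Moitra and Saks 2013; Polyanskiy, Suresh and Wu 2017). We also use geometric resampling (Neu and Bartók 2013) and corrected losses (Nakamura 1990). The lower bounds draw on wiretap coding (Csiszár and Körner 1978; Hayashi 2006) and on the second-moment method of sparse detection (Ingster 1997).

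## 3 Background

**Conventions:** A *sensor* is a Markov kernel $K$ from states to readings. We write $Kh(x)=\mathbb E[h(Y)\mid X=x]$. For a signed measure $\nu$ on states, $\nu K$ is its image and $\|\nu\|$ is its total absolute mass. A sensor is a *garbling* of $K$ if its reading can be simulated from a reading of $K$. Logarithms are natural, and $L=\log(1/\varepsilon)$.

**Comparing discrete sensors:** For a fully supported state law $Q$ and a signed measure $\nu$, put
$$J_K(Q,\nu)=\sum_{y:\,QK(y)>0}\frac{(\nu K)(y)^2}{(QK)(y)}.$$
If $\nu$ has mass zero, this is the Fisher information of the reading along the path $Q+\xi\nu$. It does not increase under garbling.

A sensor $K$ is *less noisy* than $K'$ if $I(V;Y)\ge I(V;Y')$ for all Markov chains $V\to X\to(Y,Y')$ (Körner and Marton 1977). We use two known facts.

1. $K$ is less noisy than $K'$ if and only if $\chi^2(PK\|QK)\ge\chi^2(PK'\|QK')$ for all $P,Q$ (Makur and Polyanskiy 2018, Theorem 1). By scaling and taking limits, this is equivalent to $J_K\ge J_{K'}$ for all fully supported $Q$ and all $\nu$ of mass zero.
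2. If $K$ is less noisy than $K'$, the same holds for their $d$-fold products (Polyanskiy and Wu 2017).

## 4 Setting and problem formulation

### 4.1 General model

We use the causal graphs of Etesami and Geiger. Given the state $X$, the readings $Y_S$, $Y_D$ and $Y_T$ of spectator, demonstrator and target are drawn independently from known sensors $K_S$, $K_D$ and $K_T$. The demonstrator draws $A\sim\pi_D(\cdot\mid Y_D)$ from a finite set $\mathcal A$. The outcome is $Z\sim P(\cdot\mid X,A)$ in both domains. We observe $n$ independent copies of $(Y_S,A,Z)$. The *propensity* of action $a$ is $g_a(x)=P_S(A=a\mid X=x)$.

**Assumption 1.** The state has $d$ coordinates with an arbitrary joint law. Spectator and demonstrator each apply a fixed sensor independently to every coordinate. We use the same symbol for a sensor and its product. One of two cases holds.

- *Gaussian case.* A coordinate is a real vector $x$, read as $F_\bullet x+N_\bullet$ with $N_\bullet\sim\mathcal N(0,I)$, for $\bullet\in\{S,D\}$. The matrices need not be invertible, and other nonsingular noise covariances reduce to this form by whitening. Put $J_\bullet=F_\bullet^\top F_\bullet$.
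- *Discrete case.* All alphabets are finite, and all entries of $K_D$ are at least $b>0$. Put $J_\bullet=J_{K_\bullet}$.

**Assumption 2.** Both domains have the same state law, and $K_T$ is a garbling of $K_D$.

This covers a target with the demonstrator's sensors. It also covers constant $Y_T$, which gives average action-effects.

### 4.2 Problem formulation

A *query* is a triple $q=(a,\varphi,u)$, where $\varphi$ and $u$ take values in $[0,1]$. Its answer is
$$\theta(q)=\mathbb E_T[\varphi(Y_T)\,u(Z)\mid do(a)].$$
Together, the answers determine $P_T(Z\mid do(a),Y_T)$.

**Task 1 (Action-effect transfer from a finite sample).** Given a finite class $\Pi\ni\pi_D$ and a finite set $\mathcal F$ of queries, answer all queries within $\varepsilon$ with probability at least $1-\delta$.

Our lower bounds hold for an easier problem. Actions and outcomes are binary, $\pi_D$ takes values in $[\frac14,\frac34]$, and the learner is told both $\pi_D$ and $P(X)$. It must estimate $P(Z=1\mid do(a))$ within $\varepsilon$, with probability at least $2/3$, under every outcome mechanism. Let $n_d(\varepsilon)\le\infty$ be the least sample size that suffices for all $P(X)$, $\pi_D$ and $a$. Padding with constant coordinates shows that it is nondecreasing in $d$.

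### 4.3 Main result

**Definition 1.** The spectator *outranks* the demonstrator if the one-coordinate sensors satisfy the following conditions.

- **Margin.** For some $t\in(0,1)$,
$$J_D\le t\,J_S. \tag{1}$$
In the Gaussian case this is the positive semidefinite order. In the discrete case it is required for all fully supported $Q$ and all $\nu$ of mass zero.
- **Rank** (discrete case only). Partition the states into classes with identical rows of $K_D$. Then $\nu K_S=0$ implies $\nu(E)=0$ for every class $E$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

**(a)** If the spectator outranks the demonstrator, there is $\tau>0$, depending only on the one-coordinate sensors, with the following property. Let $\varepsilon\le\frac12$ and $\delta\in(0,1)$, and let $g_a(X)\ge\kappa>0$ almost surely for all queried actions (*overlap*). Then Task 1 is solved, for every $d$, whenever
$$n\ \ge\ \exp\{C_\kappa(L+L^2/\tau)\}\,\log\frac{2|\Pi||\mathcal F|}{\delta}.$$
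Here $C_\kappa$ depends only on $\kappa$. In the Gaussian case one can take $\tau=(1-t)/t$.

**(b)** Otherwise there is $\varepsilon_0>0$ such that $n_d(\varepsilon_0)\to\infty$ as $d\to\infty$. If (1) fails even for $t=1$, then $n_d(1/10)\ge e^{cd}$ for some $c>0$ and all large $d$.

**(c)** Suppose $K_D(\cdot\mid x)$ depends on $x$ and, in the discrete case, $K_S$ has positive entries. Then $\sup_d n_d(\varepsilon)\ge e^{cL^2}$ for some $c>0$ and all small $\varepsilon$.

## 5 Basic step: many looks from one reading

In Sections 5 and 6, the spectator outranks the demonstrator.

**Basic equation:** Fix a query. Let $G=K_T\varphi$ and $\bar u(x)=\mathbb E[u(Z)\mid X=x,A=a]$, so that $\theta(q)=\mathbb E[G(X)\bar u(X)]$. Summing a geometric series gives
$$\theta_k(q):=\sum_{j=0}^{k-1}\mathbb E_S\Big[\mathbf 1_{A=a}\,u(Z)\,G(X)\,(1-g_a(X))^j\Big]=\mathbb E\Big[G\,\bar u\,\big(1-(1-g_a)^k\big)\Big]. \tag{2}$$
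Hence
$$0\le\theta(q)-\theta_k(q)\le\Delta_k(q):=\mathbb E\big[G(X)(1-g_a(X))^k\big]. \tag{3}$$
We need to replace the products of functions of $X$ in (2) by functions of $Y_S$.

**Reference sensor:** In the discrete case let $K=K_D$. In the Gaussian case let $K$ be the sensor $Y=\sqrt t\,F_SX+N$ with standard noise. By (1), $F_D=\sqrt t\,HF_S$ for a matrix $H$ of norm at most one. Thus $HY+\mathcal N(0,I-HH^\top)$ simulates $Y_D$.

In both cases $K_D$ and $K_T$ are garblings of $K$. Call $f$ *perceivable* if $f=Kh$ for some $h$ with $|h|\le1$. Then $G$, $g_a$ and $1-g_a$ are perceivable.

**Chains of looks:** Given $X=x$ and $z\in[0,1)$, draw $Y_1\sim K(\cdot\mid x)$. Obtain $Y_{i+1}$ from $Y_i$ by partly refreshing the noise:

- In the Gaussian case, replace the noise $N$ by $zN+\sqrt{1-z^2}\,N'$ with fresh standard noise $N'$.
- In the discrete case, independently keep each coordinate with probability $z$ and otherwise redraw it.

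Let $K^{m,z}$ be the sensor with reading $(Y_1,\dots,Y_m)$.

**Proposition 1.** Let $|h_1|,\dots,|h_m|\le1$. For every $x$, the function $\Phi_x(z)=\mathbb E[\prod_i h_i(Y_i)\mid X=x]$ extends analytically to the open unit disc. There $|\Phi_x|\le1$, and $\Phi_x(0)=\prod_iKh_i(x)$.

Neither the disc nor the bound depends on $m$ or $d$. Next, the spectator can reproduce expectations under slowly refreshed chains.

**Proposition 2.** There is $\tau>0$, independent of $d$, such that the following holds whenever $m(1-z)\le\tau$. For all $|\Psi|\le1$ and $\gamma\in(0,1]$ there is a function $U$ with $|U|\le1/\gamma$ and $\sup_x|K_SU-K^{m,z}\Psi|\le\gamma$. In the Gaussian case $\tau=(1-t)/t$ works, and $K^{m,z}$ is then a garbling of $K_S$.

**Proposition 3.** Let $\ell\in(0,1]$ and $\eta\in(0,\frac12]$. There are finitely many nodes $z_i\in(1-\ell,1)$ and real weights $w_i$ with $\sum_i|w_i|\le\eta^{-8/\ell}$ such that
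$$\Big|\Phi(0)-\sum_iw_i\Phi(z_i)\Big|\le\eta$$
for every $\Phi$ that is analytic and bounded by one on the open unit disc.

These three statements combine into our main tool.

**Proposition 4 (Many looks from one reading).** Let $f_1,\dots,f_m$ be perceivable and $\eta\in(0,\frac12]$. There is a function $U=U[f_1,\dots,f_m]$ of the spectator's reading with
$$\sup_x\Big|K_SU(x)-\prod_{i=1}^m f_i(x)\Big|\le2\eta,\qquad |U|\le\eta^{-17\max(1,\,m/\tau)}.$$

## 6 Approach to the action-effect transfer learning task

### 6.1 The estimator

Let $g_a^\pi$ be the propensity induced by $\pi\in\Pi$, and let $\mathbb E_n$ denote the sample mean.

> **Algorithm 1: Action-effect transfer by chained looks**
>
> **Input:** the sample, $\Pi$, $\mathcal F$, an integer $k\ge2$, and an accuracy $\varepsilon\in(0,1)$.
>
> Use the functions $U[\cdots]$ of Proposition 4 with $\eta=\varepsilon^2/(16k^4)$. For each $q=(a,\varphi,u)\in\mathcal F$:
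>
> 1. Choose $\pi\in\Pi$ minimizing $\mathbb E_n\big[U[g^\pi_a,g^\pi_a](Y_S)-2\cdot\mathbf 1_{A=a}\,U[g_a^\pi](Y_S)\big]$. Put $\hat g=g_a^\pi$.
> 2. Output $\hat\theta(q)=\sum_{j=0}^{k-1}\mathbb E_n\big[\mathbf 1_{A=a}\,u(Z)\,U[G,1-\hat g,\dots,1-\hat g](Y_S)\big]$, where term $j$ has $j$ copies of $1-\hat g$.

**Proposition 5.** Suppose that
$$n\ge(k/\varepsilon)^{300\max(1,\,k/\tau)}\log(2|\Pi||\mathcal F|/\delta).$$
Then, with probability at least $1-\delta$, every $q\in\mathcal F$ satisfies
$$\theta(q)-\Delta_k(q)-\varepsilon\ \le\ \hat\theta(q)\ \le\ \theta(q)+\varepsilon.$$

This proposition needs no overlap and allows deterministic demonstrators. Under overlap, $\Delta_k\le e^{-\kappa k}$. Taking accuracy $\varepsilon/2$ and $k=\max(2,\lceil\kappa^{-1}\log(2/\varepsilon)\rceil)$ proves Theorem 1(a).

**Remark 1.** In the Gaussian case no product structure is used. Proposition 5 holds for any three linear-Gaussian sensors with $J_D\le tJ_S$ and $J_T\le tJ_S$. The weights are obtained by adding correlated Gaussian noise to $Y_S$. In the discrete case they come from a linear program of size exponential in $d$, so the guarantee there is only statistical.

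### 6.2 Decision making and conditional effects

For a target policy $\pi$ and a utility $u$, put $q_{a,\pi}=(a,\pi(a\mid\cdot),u)$. The value of $\pi$ is $V(\pi)=\sum_a\theta(q_{a,\pi})$.

**Corollary 1.** (i) Let $\mathcal F$ contain $q_{a,\pi}$ for all actions $a$ and all $\pi$ in a finite class $\Pi_T$. On the event of Proposition 5, a maximizer $\hat\pi$ of $\sum_a\hat\theta(q_{a,\pi})$ satisfies
$$V(\hat\pi)\ge\max_{\pi\in\Pi_T}\Big\{V(\pi)-\sum_a\Delta_k(q_{a,\pi})\Big\}-2|\mathcal A|\varepsilon.$$

(ii) Let a finite class of $[0,1]$-valued functions $\rho$ contain $\rho^*(y)=\mathbb E_T[u(Z)\mid do(a),Y_T=y]$. Suppose all queries $(a,\rho^2,1)$ and $(a,\rho,u)$ are answered within $\varepsilon$. Then a minimizer $\hat\rho$ of $\hat\theta(a,\rho^2,1)-2\hat\theta(a,\rho,u)$ satisfies $\mathbb E(\hat\rho-\rho^*)^2(Y_T)\le6\varepsilon$.

## 7 Limits of action-effect transfer

Each lower bound comes from a perturbation that changes the action-effect but is nearly invisible to the spectator.

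**Proposition 6.** Let $\mu$ be a state law, and let $\nu=s\mu$ with $|s|\le1$. Let $\pi_D$ be a binary policy with values in $[\frac14,\frac34]$. If $|\int g_a^{-1}\,d\nu|>8\varepsilon$ for some $a$, then $n_d(\varepsilon)\ge1/\|\nu K_S\|$.

### 7.1 Necessity of the criterion

The next three propositions prove Theorem 1(b).

**Proposition 7.** If the rank condition fails, then $n_1(\varepsilon_0)=\infty$ for some $\varepsilon_0>0$.

**Proposition 8.** If (1) fails for every $t<1$, then $n_d(\varepsilon_0)\to\infty$ for some $\varepsilon_0>0$.

In particular, an exact copy of an informative demonstrator's sensor is not enough. In the proof, the demonstrator acts on the parity of many almost unambiguous features. One ambiguous feature makes this parity unreliable, and the spectator cannot tell whether such a feature is present.

**Proposition 9.** If (1) fails for $t=1$, then $n_d(1/10)\ge e^{cd}$ for some $c>0$ and all large $d$.

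**Remark 2.** Some restriction on the target's sensor is needed. Suppose it is coordinatewise, of the same type as the spectator's, and $J_T\le J_S$ fails. Then a single query can require $e^{cd}$ demonstrations, even when actions are uniformly random. This is shown after the proof of Proposition 9.

### 7.2 Optimality of the rate

**Proposition 10.** Theorem 1(c) holds. Moreover, in the Gaussian case, suppose the smallest $t$ satisfying (1) lies in $(0,\frac12]$. Then, with absolute constants and for all small $\varepsilon$,
$$\log\sup_dn_d(\varepsilon)\ \asymp\ L+tL^2.$$

In this range, a sample size polynomial in $1/\varepsilon$ is therefore possible exactly when $t=O(1/\log(1/\varepsilon))$.

## 8 Conclusions

For the sensors studied here, dimension-free learning of action-effects is decided by a comparison between spectator and demonstrator. Given the rank condition, any fixed margin in Fisher information removes the dependence on the dimension. Without a margin the dependence remains.

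The constants in our upper bound are large, and we have not optimized them. Open questions include efficient computation for discrete sensors, discrete demonstrator sensors with zero entries, and a target whose sensor exactly equals the spectator's.

## References

- Agarwal, A., and Singh, R. 2021. Causal inference with corrupted data. arXiv:2107.02780.
- Bo, S., and Ghassami, A. 2026. Causal imitation learning under measurement error and distribution shift. arXiv:2601.22206.
- Cook, J., and Stefanski, L. 1994. Simulation-extrapolation estimation in parametric measurement error models. *JASA* 89.
- Csiszár, I., and Körner, J. 1978. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory* 24.
- Eckles, D.; Ignatiadis, N.; Wager, S.; and Wu, H. 2020. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
- Etesami, J., and Geiger, P. 2020. Causal transfer for imitation learning and decision making under sensor-shift. *AAAI*.
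- Fan, J., and Truong, Y. 1993. Nonparametric regression with errors in variables. *Ann. Statist.* 21.
- Hayashi, M. 2006. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory* 52.
- Ingster, Y. 1997. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Kallus, N.; Mao, X.; and Udell, M. 2018. Causal inference with noisy and missing covariates via matrix factorization. *NeurIPS*.
- Körner, J., and Marton, K. 1977. Comparison of two noisy channels. In *Topics in Information Theory*.
- Kuroki, M., and Pearl, J. 2014. Measurement bias and effect restoration in causal inference. *Biometrika* 101.
- Makur, A., and Polyanskiy, Y. 2018. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory* 64.
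- McCaffrey, D.; Lockwood, J.; and Setodji, C. 2013. Inverse probability weighting with error-prone covariates. *Biometrika* 100.
- Miao, W.; Geng, Z.; and Tchetgen Tchetgen, E. 2018. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Moitra, A., and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- Nakamura, T. 1990. Corrected score function for errors-in-variables models. *Biometrika* 77.
- Neu, G., and Bartók, G. 2013. An efficient algorithm for learning with semi-bandit feedback. *ALT*.
- Polyanskiy, Y.; Suresh, A.; and Wu, Y. 2017. Sample complexity of population recovery. *COLT*.
- Polyanskiy, Y., and Wu, Y. 2017. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*.
- Vollmer, S.; Pfister, N.; and Weichwald, S. 2026. Identifying causal effects using a single proxy variable. arXiv:2604.09135.
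- Zhang, J.; Kumor, D.; and Bareinboim, E. 2020. Causal imitation learning with unobserved confounders. *NeurIPS*.

# Supplement

## A Proofs for Section 5

### Proof of Proposition 1

On the complex Hilbert space $L^2(K(\cdot\mid x))$, one step of the chain acts as
$$T_z=\sum_{j\ge0}z^jP_j.$$
The $P_j$ are mutually orthogonal projections, and $P_0$ projects onto the constants. In the Gaussian case this is the Hermite expansion of the Ornstein–Uhlenbeck operator. In the discrete case it follows by expanding $\bigotimes_c(E_c+z(I-E_c))$, where $E_c$ averages over coordinate $c$.

Thus $T_z$ is analytic for $|z|<1$ and has norm at most one. By the Markov property,
$$\Phi_x(z)=\int h_1\,T_z\big(h_2\,T_z(\cdots T_zh_m)\big)\,dK(\cdot\mid x).$$
Multiplication by $h_i$ is also a contraction, which gives analyticity and the bound. Finally, $T_0=P_0$ gives the value at zero. ∎

### Proof of Proposition 2

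*Gaussian case.* The noise of the chain has covariance $\Gamma\otimes I$, where $\Gamma_{ij}=z^{|i-j|}$. We have
$$v^\top\Gamma^{-1}v=v_1^2+\sum_{i<m}\frac{(v_{i+1}-zv_i)^2}{1-z^2}.$$
Therefore
$$\mathbf 1^\top\Gamma^{-1}\mathbf 1=1+(m-1)\frac{1-z}{1+z}\le1+\tau=\frac1t.$$
By Cauchy–Schwarz, $\Gamma-t\mathbf 1\mathbf 1^\top$ is positive semidefinite.

Draw $(\zeta_i)_{i\le m}\sim\mathcal N(0,(\Gamma-t\mathbf 1\mathbf 1^\top)\otimes I)$ independently of everything else. Given $X$, the vector $(\sqrt t\,Y_S+\zeta_i)_{i\le m}$ has the law of the chain. Let $U(Y_S)$ be the conditional expectation of $\Psi$ at this vector. Then $|U|\le1$ and the error is zero.

*Discrete case, one coordinate.* Let $\nu$ have mass zero, and let $\bar\nu$ list its masses on the classes of Definition 1. The rank condition gives a constant $C_0$ with $\|\bar\nu\|\le C_0\|\nu K_S\|$. By Cauchy–Schwarz, $\|\nu K_S\|^2\le J_S(Q,\nu)$.

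Let $K_j$ be the sensor consisting of $j$ independent looks through $K_D$. Its entries are at least $b^j$, and it depends on the state only through its class. Hence
$$J_{K_j}(Q,\nu)\le b^{-j}\|\nu K_j\|^2\le b^{-j}\|\bar\nu\|^2\le b^{-j}C_0^2\,J_S(Q,\nu).$$

The number $R$ of redraws in the chain is independent of the state, and $P(R=i)\le\tau^i/i!$. The chain is a garbling of the sensor that reports $R$ together with $1+R$ independent looks. Using (1) for $R=0$, we get
$$J_{K^{m,z}}\le\sum_{i\ge0}P(R=i)\,J_{K_{1+i}}\le\Big(t+\frac{C_0^2}{b}\big(e^{\tau/b}-1\big)\Big)J_S.$$
Choose $\tau>0$ so that the bracket is at most one.

*Discrete case, $d$ coordinates.* By the two facts in Section 3, $J_{K^{m,z}}\le J_S$ also holds for the $d$-fold products. It extends to $\nu$ of any mass $\alpha$, because $J(Q,\nu)=J(Q,\nu-\alpha Q)+\alpha^2$ for every sensor.

Suppose $\|\nu\|=1$ and $\nu$ has no zero entry. Take $Q=|\nu|$. Since $|\nu K_S|\le QK_S$,
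$$\|\nu K^{m,z}\|^2\le J_{K^{m,z}}(Q,\nu)\le J_S(Q,\nu)\le\|\nu K_S\|.$$
By continuity and scaling, $\|\nu K^{m,z}\|^2\le\|\nu K_S\|$ whenever $\|\nu\|\le1$. The minimax theorem now gives
$$\min_{|U|\le1/\gamma}\ \max_x|K^{m,z}\Psi-K_SU|=\max_{\|\nu\|\le1}\Big(\nu K^{m,z}\Psi-\frac{\|\nu K_S\|}{\gamma}\Big)\le\max_{s\ge0}\Big(\sqrt s-\frac s\gamma\Big)=\frac\gamma4.\qquad∎$$

### Proof of Proposition 3

Let $p=\lceil(2/\ell)\log(1/\eta)\rceil$ and $z_i=1-\ell+i\ell/(2p)$ for $1\le i\le p$. Define
$$B(z)=\prod_{i=1}^p\frac{z-z_i}{1-z_iz},\qquad w_i=-\frac{B(0)}{z_iB'(z_i)}.$$
For $z_p<r<1$, the residue theorem gives
$$\Phi(0)-\sum_iw_i\Phi(z_i)=\frac{B(0)}{2\pi\mathrm i}\oint_{|z|=r}\frac{\Phi(z)}{zB(z)}\,dz.$$
As $r\to1$, $|B|\to1$ uniformly on the contour. So the error is at most $|B(0)|\le(1-\ell/2)^p\le\eta$.

To bound the weights, note that $|B(0)|/z_i\le1$ and $1-z_iz_j\le2\ell$. Thus
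$$|B'(z_i)|\ge\prod_{j\ne i}\frac{|z_i-z_j|}{1-z_iz_j}\ge\frac{(i-1)!\,(p-i)!}{(4p)^{p-1}}.$$
Summing over $i$ gives
$$\sum_i|w_i|\le\frac{(8p)^{p-1}}{(p-1)!}\le\frac{(8e)^p}{8}\le e\,\eta^{-(2/\ell)\log(8e)}\le\eta^{-8/\ell}.$$
The last step uses $2\log(8e)<6.2$ and $\eta\le\frac12$. ∎

### Proof of Proposition 4

Write $f_j=Kh_j$ and $\Psi=\prod_jh_j(y_j)$. Apply Proposition 3 with $\ell=\min(1,\tau/m)$, and put $W=\eta^{-8/\ell}$.

Each node satisfies $m(1-z_i)\le\tau$. Proposition 2 with $\gamma=\eta/W$ gives functions $U_i$ with $|U_i|\le W/\eta$ and $|K_SU_i(x)-\Phi_x(z_i)|\le\eta/W$ for all $x$.

Set $U=\sum_iw_iU_i$. By Propositions 1 and 3, $|K_SU(x)-\Phi_x(0)|\le2\eta$. Also $|U|\le W^2/\eta\le\eta^{-17/\ell}$. ∎

## B Proofs for Section 6

### Proof of Proposition 5

Consider the sample means in Steps 1 and 2 for every query and every possible choice of $\pi\in\Pi$. There are at most $(k+2)|\Pi||\mathcal F|$ of them. Each has the form $\mathbb E_n[\psi(A,Z)\,U[f_1,\dots,f_m](Y_S)]$ with $|\psi|\le1$ and $m\le k$. Its summands are bounded by $B_0=\eta^{-17\max(1,k/\tau)}$.

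By Hoeffding's inequality, with probability at least $1-\delta$ all these means are within $\eta$ of their expectations, provided
$$n\ge2B_0^2\,\eta^{-2}\log\big(2(k+2)|\Pi||\mathcal F|/\delta\big).$$
Since $\eta^{-1}\le(k/\varepsilon)^8$, the stated sample size suffices.

Given $X$, the reading $Y_S$ is independent of $(A,Z)$. By Proposition 4, each mean is therefore within $3\eta$ of $\mathbb E[\psi(A,Z)\prod_if_i(X)]$.

On this event, the objective in Step 1 is within $9\eta$ of
$$\mathbb E\big[(g_a^\pi)^2-2g_ag_a^\pi\big]=\mathbb E(g^\pi_a-g_a)^2-\mathbb Eg_a^2.$$
As $\pi_D\in\Pi$, it follows that $\mathbb E(\hat g-g_a)^2\le18\eta$, where the expectation is over a fresh state.

The function $g\mapsto\sum_{j<k}(1-g)^j$ is $k^2/2$-Lipschitz on $[0,1]$. Comparing Step 2 with (2) gives
$$|\hat\theta(q)-\theta_k(q)|\le3k\eta+\frac{k^2}{2}\sqrt{18\eta}\le4k^2\sqrt\eta=\varepsilon.$$
Now apply (3). ∎

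### Proof of Corollary 1

(i) The estimated value of each $\pi$ lies between $V(\pi)-\sum_a\Delta_k(q_{a,\pi})-|\mathcal A|\varepsilon$ and $V(\pi)+|\mathcal A|\varepsilon$. Use the upper bound for $\hat\pi$ and the lower bound for $\pi$.

(ii) The objective is within $3\varepsilon$ of $\mathbb E(\rho-\rho^*)^2-\mathbb E(\rho^*)^2$. Compare its values at $\hat\rho$ and $\rho^*$. ∎

## C Proofs for Section 7

### Proof of Proposition 6

Let $X\sim\mu$, and consider the two outcome mechanisms
$$P_\pm(Z=1\mid x,a)=\frac12\pm\frac{s(x)}{8g_a(x)}\in[0,1].$$
Under the other action, let $Z$ be a fair coin. The two action-effects differ by $\frac14|\int g_a^{-1}d\nu|>2\varepsilon$, so a successful estimator distinguishes the mechanisms with probability at least $2/3$.

The laws of one observation differ by $\frac14\nu K_S$ on $\{A=a,Z=1\}$ and by its negative on $\{A=a,Z=0\}$. They agree elsewhere. Their total variation distance is thus $\frac14\|\nu K_S\|$. Distinguishing them requires $n\|\nu K_S\|/4\ge1/3$. ∎

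The same proof applies to the query $(a,\varphi,u)$ with $u(Z)=Z$ if $|\int(K_T\varphi)\,g_a^{-1}\,d\nu|>8\varepsilon$.

### Proof of Proposition 7

Take $\nu$ with $\|\nu\|=1$, $\nu K_S=0$, and $\nu(E)\ne0$ for some class $E$. Distinct classes have distinct rows of $K_D$. So for a generic $h$ with $|h|\le1$, the function $K_Dh$ takes distinct values $v_E$ on distinct classes.

For $|\beta|\le\frac14$, the policy $\pi_D(1\mid y)=\frac12+\beta h(y)$ gives
$$\int g_1^{-1}d\nu=2\sum_{j\ge0}(-2\beta)^j\sum_E\nu(E)\,v_E^j.$$
By the Vandermonde determinant, some inner sum is nonzero. Hence the integral is nonzero for some $\beta$. Apply Proposition 6 with $\mu=|\nu|$. ∎

### Proof of Proposition 8

Fix $r\ge2$ and put $M=\lceil e^{r^2/2}\rceil$. We first construct, on a block of coordinates, state laws $\alpha_-,\alpha_0,\alpha_+$ and a $\{\pm1\}$-valued function $h$ of the demonstrator's reading. With $f=K_Dh$ and $\bar\alpha=(\alpha_++\alpha_-)/2$, they will satisfy
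$$\mathbb E_{\bar\alpha}(1-f^2)\le\frac4{rM},\qquad \mathbb E_{\alpha_0}(1-f^2)\ge c_0,\qquad \chi^2(\alpha_0K_S\,\|\,\bar\alpha K_S)\le\frac{3M}r. \tag{4}$$
Here $c_0\in(0,1]$ does not depend on $r$.

*Gaussian block.* There is a vector $v$ with $v^\top J_Dv=1\ge v^\top J_Sv$. If $\ker J_S\not\subseteq\ker J_D$, take a suitable vector in $\ker J_S$. Otherwise maximize the ratio of the two quadratic forms on $(\ker J_S)^\perp$.

The block is one coordinate. Let $\alpha_0$ and $\alpha_\pm$ be the point masses at $0$ and $\pm rv$, and let $h(y)=\operatorname{sign}(v^\top F_D^\top y)$. With $N$ standard normal, under $\alpha_\pm$ we have
$$P(h\ne\pm1)=P(N>r)\le\frac{e^{-r^2/2}}{r\sqrt{2\pi}}<\frac1{rM}. \tag{5}$$
Since $1-f(x)^2\le4P(h\ne\pm1\mid x)$, the first bound in (4) follows. The second holds with $c_0=1$, as $f(0)=0$.

The likelihood ratios of $Y_S$ under $\alpha_\pm$ against $\alpha_0$ are $\Lambda_\pm=e^{\pm\omega N-\omega^2/2}$, where $\omega^2=r^2v^\top J_Sv$. Using $\int_{\mathbb R}\operatorname{sech}=\pi$,
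$$1+\chi^2(\alpha_0K_S\|\bar\alpha K_S)=\mathbb E_{\alpha_0}\frac2{\Lambda_++\Lambda_-}=e^{\omega^2/2}\,\mathbb E\operatorname{sech}(\omega N)\le e^{\omega^2/2}\min\Big(1,\frac{\sqrt{\pi/2}}{\omega}\Big). \tag{6}$$
The last expression increases with $\omega$. For $\omega^2\le r^2+1$ it is less than $2.1M/r$. This proves the third bound.

*Discrete block.* Choose a fully supported $Q$ and a $\nu_0$ of mass zero with $J_D(Q,\nu_0)=1$ and $J_S(Q,\nu_0)\le1+r^{-2}$. On $d_0$ coordinates, with $d_0$ large, let
$$\alpha_0=Q^{\otimes d_0},\qquad\alpha_\pm=(Q\pm r\nu_0/\sqrt{d_0})^{\otimes d_0}.$$
Define the scores $s_\bullet=\nu_0K_\bullet/QK_\bullet$. Let $h$ be the sign of $\Sigma=d_0^{-1/2}\sum_cs_D(y_c)$, with $\operatorname{sign}0=1$. We let $d_0\to\infty$ with $r$ fixed.

Under $\alpha_\pm$, the central limit theorem gives $\Sigma\to\mathcal N(\pm r,1)$. The strict inequality in (5) then gives the first bound in (4) for large $d_0$.

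Under $\alpha_0$, the likelihood ratios $\Lambda_\pm=\prod_c(1\pm rs_S(Y_{S,c})/\sqrt{d_0})$ converge jointly in law to $e^{\pm\omega N-\omega^2/2}$, where $\omega^2=r^2J_S(Q,\nu_0)\le r^2+1$. Moreover,
$$\frac2{\Lambda_++\Lambda_-}\le(\Lambda_+\Lambda_-)^{-1/2}\le\big(1-r^2\max s_S^2/d_0\big)^{-d_0/2},$$
which stays bounded. So the expectation in (6) converges to its Gaussian value, and the third bound holds for large $d_0$.

Finally, $\mathbb E_{\alpha_0}f^2=\mathbb E[h(Y)h(Y')]$ for two conditionally independent readings of the demonstrator. The two statistics $\Sigma$ converge to a pair of standard normals with correlation $\varrho=1-\mathbb E\operatorname{Var}(s_D\mid X)\ge0$. Since $K_D(y\mid x)\ge b\,(QK_D)(y)$, we have $\operatorname{Var}(s_D\mid x)\ge b$. Thus $\mathbb E_{\alpha_0}f^2\to\frac2\pi\arcsin\varrho\le\varrho\le1-b$. The second bound holds with $c_0=b/2$ for large $d_0$.

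*Combining the blocks.* Take $M$ blocks and let $\mu_1=\bar\alpha^{\otimes M}$. Let $\mu_0$ be the same law, except that one uniformly chosen block is drawn from $\alpha_0$.

Under $\mu_1K_S$, the density of $\mu_0K_S$ is an average of $M$ independent variables with mean one and variance at most $3M/r$. Hence
$$\|(\mu_1-\mu_0)K_S\|\le\sqrt{3/r}.$$

Let $\pi_D(1\mid y)=\frac12+\frac14\prod_{i\le M}h(y_i)$, where $y_i$ is the reading of block $i$. Then $g_1=\frac12+\frac14f_*$, with $f_*=\prod_if(x_i)$. A direct calculation gives
$$\frac1{g_0}+\frac1{g_1}=\frac{16}{4-f_*^2}=\frac{16}3-w,\qquad\text{where}\quad 1-f_*^2\le w\le2(1-f_*^2).$$
We also have $\max_i(1-f(x_i)^2)\le1-f_*^2\le\sum_i(1-f(x_i)^2)$. So (4) gives $\mathbb E_{\mu_1}w\le8/r$ and $\mathbb E_{\mu_0}w\ge c_0$.

Let $r\ge16/c_0$, $\nu=(\mu_1-\mu_0)/2$ and $\mu=(\mu_1+\mu_0)/2$. Then $\int(g_0^{-1}+g_1^{-1})\,d\nu\ge c_0/4$, so $\int g_a^{-1}d\nu\ge c_0/8$ for some $a$. Proposition 6 gives $n_d(c_0/100)\ge\sqrt r$ in the dimension just constructed. Since $r$ is arbitrary and $n_d$ is nondecreasing, the claim follows. ∎

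### Proof of Proposition 9

There is a one-coordinate Markov chain $V\to X\to(Y_S,Y_D)$ with $I(V;Y_D)>I(V;Y_S)$:

- In the Gaussian case, take $X=Vv$, with $V$ standard normal and $v^\top J_Dv>v^\top J_Sv$.
- In the discrete case, choose $(Q,\nu_0)$ with $J_D>J_S$. Let $V$ be a uniform sign and $X\sim Q+\xi V\nu_0$. Then $I(V;Y_\bullet)=\xi^2J_\bullet/2+o(\xi^2)$, so a small $\xi$ works.

We now use the standard wiretap construction. Fix $I(V;Y_S)<R_1<R_2<I(V;Y_D)$ and $M=\lceil e^{d(R_1+R_2)/2}\rceil$. Draw two independent lists of $M$ independent words from $P_V^{\otimes d}$. For $i\in\{0,1\}$, let $\mu_i$ be the state law obtained by choosing a uniform word from list $i$ and applying $P(X\mid V)$ to each coordinate.

Let $\iota_\bullet=\log\frac{p(y_\bullet\mid\text{word})}{p(y_\bullet)}$ be the information densities of the $d$-fold product model. Put $\varphi(y_D)=1$ if some word in list 1 has $\iota_D>dR_2$, and $\varphi(y_D)=0$ otherwise. Averaged over the lists, the two error probabilities $P_{\mu_i}(\varphi\ne i)$ sum to at most
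$$P(\iota_D\le dR_2)+Me^{-dR_2}.$$
The second term follows from Markov's inequality and a union bound.

The density of $\mu_iK_S$ relative to $P_{Y_S}^{\otimes d}$ is the average of $e^{\iota_S}$ over list $i$. Split each term according to whether $\iota_S\le dR_1$. Bound the first part by its variance and the second by its mean. This gives
$$\mathbb E\|\mu_iK_S-P_{Y_S}^{\otimes d}\|\le\sqrt{e^{dR_1}/M}+2P(\iota_S>dR_1).$$

The one-coordinate information densities have finite exponential moments near zero. By Chernoff's bound, all these quantities are exponentially small in $d$. Fix lists for which their sum is exponentially small.

Take $\pi_D(1\mid y)=\frac14+\frac12\varphi(y)$, $\nu=(\mu_0-\mu_1)/2$ and $\mu=(\mu_0+\mu_1)/2$. Then $\int g_1^{-1}d\nu\to\frac12(4-\frac43)=\frac43>\frac8{10}$, while $\|\nu K_S\|\le e^{-cd}$. Proposition 6 completes the proof. ∎

For Remark 2, run the construction with $Y_T$ in place of $Y_D$ and take $g_1\equiv\frac12$. Then $|\int(K_T\varphi)\,g_1^{-1}d\nu|\to1$, and the observation after the proof of Proposition 6 applies with $\varepsilon=1/10$.

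### Proof of Proposition 10

Put $\beta=\frac12e^{-1/2}$ and $j=\lfloor\frac12\log\frac1{4\varepsilon}\rfloor$. For small $\varepsilon$ we have $j\ge1$ and $j\asymp L$.

*Gaussian case.* Use one coordinate. Choose $v$ with $v^\top J_Dv=1$, and let $\mu$ be the law of $X=Wv$ with $W$ standard normal. Let $\pi_D(1\mid y)=\frac12-\frac14\cos(v^\top F_D^\top y)$. The posterior of $W$ given $Y_S$ is normal with variance $\sigma^2=(1+v^\top J_Sv)^{-1}$. Hence
$$g_1=\tfrac12(1-\beta\cos W),\qquad \mathbb E\big|\mathbb E[e^{\mathrm ijW}\mid Y_S]\big|=e^{-j^2\sigma^2/2}. \tag{7}$$
Take $\nu=\cos(jW)\,\mu$, so that $\|\nu K_S\|\le e^{-j^2\sigma^2/2}$.

The Poisson kernel expansion reads
$$\frac1{1-\beta\cos w}=\frac1{\sqrt{1-\beta^2}}\sum_{l\in\mathbb Z}\lambda^{|l|}e^{\mathrm ilw},\qquad\lambda=\frac{1-\sqrt{1-\beta^2}}\beta\ge\frac\beta2>e^{-2}.$$
For any centered normal $W$, it follows that
$$\int g_1^{-1}d\nu=\frac2{\sqrt{1-\beta^2}}\sum_{l\in\mathbb Z}\lambda^{|l|}e^{-(l-j)^2\operatorname{Var}(W)/2}>2e^{-2j}\ge8\varepsilon. \tag{8}$$
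Here we kept only the term $l=j$. Proposition 6 gives $n_1(\varepsilon)\ge e^{j^2\sigma^2/2}$.

*Discrete case.* Let $\mu$ make the coordinates independent and uniform. Choose a one-coordinate function $h$ such that $K_Dh$ is not constant. Normalize it so that $\mathbb Eh(Y_D)=0$ and $\mathbb E\operatorname{Var}(h(Y_D)\mid X)=1$, which is possible because $K_D$ is positive. Put
$$W=\frac1{\sqrt d}\sum_cK_Dh(X_c),\qquad\pi_D(1\mid y)=\frac12-\frac14\cos\Big(\frac1{\sqrt d}\sum_ch(y_c)\Big).$$
As $d\to\infty$, $W$ converges in law to a centered normal variable. For one coordinate,
$$\mathbb E\big[e^{\mathrm ih(Y_D)/\sqrt d}\mid x\big]=\exp\Big(\frac{\mathrm iK_Dh(x)}{\sqrt d}-\frac{\operatorname{Var}(h\mid x)}{2d}+O(d^{-3/2})\Big).$$
Multiplying over the coordinates and using the law of large numbers gives $g_1-\frac12(1-\beta\cos W)\to0$ in probability.

Let $\sigma^2=\mathbb E\operatorname{Var}(K_Dh(X_1)\mid Y_{S,1})$. It is positive because $K_S$ is positive. By independence of the coordinates,
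$$\mathbb E\big|\mathbb E[e^{\mathrm ijW}\mid Y_S]\big|=\Big(1-\frac{j^2\sigma^2}{2d}+O(d^{-3/2})\Big)^d\longrightarrow e^{-j^2\sigma^2/2}.$$
Thus (7) holds in the limit. Again take $\nu=\cos(jW)\,\mu$. Since $g_1\ge\frac14$, the integral $\int g_1^{-1}d\nu$ converges to the value in (8), and so exceeds $8\varepsilon$ for large $d$. Therefore $\sup_dn_d(\varepsilon)\ge e^{j^2\sigma^2/2}$. This proves Theorem 1(c).

*Dependence on $t$.* In the Gaussian case with minimal $t$, we can choose $v$ with $v^\top J_Dv=1$ and $v^\top J_Sv=1/t$. Then $\sigma^2\ge t/2$, so $\log n_1(\varepsilon)\ge j^2t/4$. Proposition 6 with $g_1\equiv\frac12$ and $s\equiv5\varepsilon$ also gives $n_1(\varepsilon)\ge1/(5\varepsilon)$. Together these give $\log n_1(\varepsilon)\ge c(L+tL^2)$.

The matching upper bound is Theorem 1(a) with $\kappa=\frac14$, $|\Pi|=|\mathcal F|=1$, $\delta=\frac13$ and $1/\tau\le2t$. ∎
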